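# Optimal Direct-Search for Stochastic Nonconvex-PL Min-Max Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many min-max problems can only be accessed through noisy function values. For a nonconvex min-player and a max-player satisfying the Polyak-Łojasiewicz (PL) condition, Anagnostidis, Lucchi and Diouane showed that a nested direct-search method reaches an $\epsilon$-first-order Nash equilibrium in $O(\epsilon^{-2}\log\epsilon^{-1})$ steps. We give a single-loop direct-search method that removes the logarithm, the variance condition and the failure probability from their theorem. In dimension $d$, with smoothness $\ell$, condition number $\kappa$, initial gap $\Delta$ and noise variance $\sigma^2$, it uses $O(d\kappa\ell\Delta\epsilon^{-2}+d^2\kappa^3\ell^3\Delta\sigma^2\epsilon^{-6})$ function values. We then prove that, in high dimension, no randomized algorithm based on function values improves on either term. The lower bound is sharp up to a constant for the stronger equilibrium notion that our method attains, and up to polylogarithmic factors for ordinary first-order Nash equilibria.

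## 1 Introduction

Robust learning, black-box attacks and simulation-based design lead to problems of the form

$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m} f(x,y)=\mathbb E[\tilde f(x,y,\omega)],\tag{1}$$

where $\tilde f$ can be evaluated but not differentiated. Direct-search methods suit this setting, since they only ask which of a few trial points is best.

Anagnostidis et al. (2021) analyzed direct-search for (1) when $f$ is smooth, nonconvex in $x$ and PL in $y$. Their method nearly solves the maximization before each update of $x$. With exact values, it finds an $\epsilon$-first-order Nash equilibrium ($\epsilon$-FNE) in $O(\epsilon^{-2}\log\epsilon^{-1})$ steps. Their stochastic guarantee needs estimates that are accurate with a fixed probability and also satisfy a variance condition. It holds with a prescribed probability below one, and it does not track the dimension or the conditioning.

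We determine the number of function values that the problem requires. Let $d=n+m$, let $\ell,\kappa,\Delta$ be as in Section 5, let $\sigma^2\ge0$ be the variance of one evaluation, and set

$$Q(d)=\frac{d\kappa\ell\Delta}{\epsilon^2}\left(1+\frac{d\kappa^2\ell^2\sigma^2}{\epsilon^4}\right).\tag{2}$$

Our contributions are the following.

- We give a single-loop direct-search method that reaches an $\epsilon$-FNE almost surely, in $O(d\kappa\ell\Delta\epsilon^{-2})$ expected iterations. Estimates need only be accurate with probability above $1/2$, and may otherwise be arbitrary. The point found is *balanced*: it also satisfies $\|\nabla_yf\|\le\epsilon/\sqrt\kappa$.
- We show that the method needs $O(Q(d))$ noisy values. Polling at a radius $\sqrt d$ times the step size saves a factor $d$ in this bound.
- We prove that, for large $n=m$, every randomized algorithm needs $\Omega(Q(d))$ values to find a balanced $\epsilon$-FNE, and $Q(d)/\mathrm{polylog}\,Q(d)$ values to find any $\epsilon$-FNE. This includes exact evaluations, where $\sigma=0$.

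## 2 Related Work

**Direct-search methods for minimization problems.** Vicente (2013) proved an $O(\epsilon^{-2})$ iteration bound for direct-search. Random polling makes the number of evaluations linear in the dimension (Gratton et al., 2015; Bergou et al., 2020). Like the latter work, we prescribe the step size.

**Stochastic estimates of the function.** Dzahini (2022) analyzed direct-search with probabilistically accurate estimates. The survey of Dzahini et al. (2025) discusses sample bounds of order $\epsilon^{-6}$ for minimization. Our analysis of the poll uses concentration of symmetric differences, an idea that Shamir (2017) applied to gradient estimators.

**Algorithms for finding equilibria in games.** Nouiehed et al. (2019) studied nonconvex-PL games with gradient access. Yang et al. (2022) obtained balanced equilibria from $O(\kappa\epsilon^{-2})$ exact or $O(\kappa^2\epsilon^{-4})$ stochastic gradients, using the smoothing scheme of Zhang et al. (2020). Our proximal centre and Lyapunov function come from these two papers. With exact values, finite differences in their method also give the order $d\kappa\epsilon^{-2}$. We attain it using only comparisons, which may be unreliable. Xu et al. (2023) gave zeroth-order methods with $O(\epsilon^{-2})$ exact or $O(\epsilon^{-3})$ stochastic evaluations. The second bound uses variance reduction, which evaluates one sample at several points and so needs a stronger oracle than the one considered here.

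**Lower bounds.** The closest result is that of Pan and Li (2026): deterministic first-order methods need $\Omega(\kappa\ell\Delta\epsilon^{-2})$ queries to find a stationary point of $\max_yf(\cdot,y)$. For function values, our bound adds the dependence on dimension and noise, allows randomization, and covers the weaker FNE criterion. We know of no earlier matching bounds for this oracle on nonconvex-PL games.

Like Li et al. (2021) and Pan and Li, we place dual chains inside a primal chain, following Carmon et al. (2020). Hard chains for PL minimization are due to Yue et al. (2023). Dimension-dependent lower bounds for minimization appear in Shamir (2013) and Peng et al. (2026). To treat ordinary FNEs, we adapt the replicated gadget of Bernasconi and Castiglioni (2026) and Bernasconi et al. (2026), and the path constructions of Hirsch et al. (1989) and Rubinstein (2016). We need an unconstrained, randomized version of their hardness result, which we prove in Appendix D.

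## 3 Preliminaries

Norms are Euclidean norms or the induced operator norms, and $t_+=\max\{t,0\}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### 3.1 Min-Max Games

Write $\Phi(x)=\max_yf(x,y)$ and $\Phi^*=\inf\Phi$.

**Definition 1.** A point is an *$\epsilon$-FNE* if $\|\nabla_xf\|\le\epsilon$ and $\|\nabla_yf\|\le\epsilon$ there. Given $\kappa\ge1$, it is a *balanced $\epsilon$-FNE* if moreover $\|\nabla_yf\|\le\epsilon/\sqrt\kappa$.

Balanced equilibria are the $(\epsilon,\epsilon/\sqrt\kappa)$-stationary points of Yang et al. (2022).

### 3.2 Direct-Search Methods

Our basic operation compares two opposite trial points.

> **Algorithm 1: $\mathrm{Poll}(\varphi,w)$, with radius $h$**
>
> 1. Draw $u\sim\mathcal N(0,I/d)$ in the space of $w$, whose dimension is at most $d$.
> 2. Estimate $\varphi(w+hu)$ and $\varphi(w-hu)$.
> 3. Return $u$ if the first estimate is smaller, and $-u$ otherwise.

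The iterate then moves by a step size $\alpha$ times the returned direction. We allow any $h\in[\alpha,\sqrt d\,\alpha]$. For $h=\alpha$ the iterate moves to the better trial point, and for larger $h$ it moves part of the way.

## 4 Stochastic Direct-Search

**Definition 2.** An estimate is *$\epsilon_f$-accurate* if its error is at most $\epsilon_f\alpha h$.

For $h=\alpha$ this is the tolerance used by Anagnostidis et al. (2021). For larger $h$ it is less demanding.

**Assumption 1.** Each estimate is $\epsilon_f$-accurate with probability at least $p_f>1/2$, conditionally on everything drawn or observed before it.

**Computing the estimates.** In step 2 of Algorithm 1 we take the median of $O((2p_f-1)^{-2})$ estimates at each point. By the Azuma–Hoeffding inequality, both medians are then accurate with probability at least $9/10$, given $u$ and the past.

**Lemma 1.** *Let $\nabla\varphi$ be $L$-Lipschitz, let Assumption 1 hold, and let $h\le\sqrt d\,\alpha$. Then, conditionally on the past,*

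$$\mathbb E\langle\nabla\varphi(w),\mathrm{Poll}(\varphi,w)\rangle\le-\frac{\|\nabla\varphi(w)\|}{2\sqrt d}+2(L+\epsilon_f)\alpha .$$

A pointwise Taylor bound would give an error of order $Lh$ in place of $L\alpha$. The smaller error is what permits a wide poll.

## 5 Algorithm & Convergence Guarantees

We start at the origin and assume the following.

**Assumption 2.** The gradient of $f$ is $\ell$-Lipschitz on $\mathbb R^n\times\mathbb R^m$.

**Assumption 3.** The function $\Phi$ is finite, and $\|\nabla_yf(x,y)\|^2\ge2\mu(\Phi(x)-f(x,y))$ for all $x,y$, where $0<\mu\le\ell$. We set $\kappa=\ell/\mu$.

**Assumption 4.** $[\Phi(0)-\Phi^*]+[\Phi(0)-f(0,0)]+\|\nabla_xf(0,0)\|^2/\ell\le\Delta$.

Every objective admitted by Anagnostidis et al. (2021) satisfies these assumptions for some $\ell,\mu,\Delta$.

> **Algorithm 2: Smoothed Min-Max Direct-Search**
>
> Set $x_0=z_0=0$ and $y_0=0$. For $t=0,1,\dots$:
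>
> 1. $x_{t+1}=x_t+\alpha\,\mathrm{Poll}\big(f(\cdot,y_t)+\ell\|\cdot-z_t\|^2,\ x_t\big)$.
> 2. $y_{t+1}=y_t+\frac\alpha8\,\mathrm{Poll}\big(-f(x_t,\cdot),\ y_t\big)$.
> 3. $z_{t+1}=z_t+\frac{\alpha}{96\sqrt{\kappa d}}\frac{x_t-z_t}{\|x_t-z_t\|}$, with no move if $x_t=z_t$.

For the analysis, define

$$K(x,y,z)=f(x,y)+\ell\|x-z\|^2,\qquad \Psi(y,z)=\min_xK(x,y,z),\qquad P(z)=\min_x\{\Phi(x)+\ell\|x-z\|^2\}.$$

The Lyapunov function and the residual are

$$\mathcal V=K-2\Psi+2P-\Phi^*,\qquad r=\|\nabla_xK\|+\|\nabla_yK\|+\|\nabla_zK\|/\sqrt\kappa .$$

A subscript $t$ denotes evaluation at $(x_t,y_t,z_t)$, and $\mathcal F_t$ is the history before iteration $t$.

**Lemma 2.** *Under Assumptions 1–4, with $h\le\sqrt d\,\alpha$, we have $\mathcal V\ge0$, $\mathcal V_0\le\Delta$ and*

$$\mathbb E[\mathcal V_{t+1}\mid\mathcal F_t]\le\mathcal V_t-\frac{\alpha r_t}{96\sqrt d}+C(\ell+\epsilon_f)\alpha^2 .$$

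**Theorem 3.** *Let Assumptions 1–4 hold. For a small absolute constant $c$ and a large absolute constant $C$, set*

$$\alpha=\frac{c\,\epsilon}{(\ell+\epsilon_f)\sqrt{\kappa d}},\qquad \alpha\le h\le\sqrt d\,\alpha,\qquad \bar T=\left\lceil\frac{Cd\kappa(\ell+\epsilon_f)\Delta}{\epsilon^2}\right\rceil .$$

*Let $T_\epsilon$ be the first iteration at which Algorithm 2 is at a balanced $\epsilon$-FNE. Then $\mathbb E[T_\epsilon]\le\bar T$. Moreover, an iterate chosen uniformly among the first $\bar T$ is a balanced $\epsilon$-FNE with probability at least $9/10$. Each iteration uses $O((2p_f-1)^{-2})$ estimates, or four exact values.*

The parameters depend on $\ell$, $\mu$ and $\epsilon$. So does the tuning of the forcing constant and inner tolerance in Anagnostidis et al. (2021).

**Corollary 4.** *Let Assumptions 2–4 hold with $\epsilon^2\le\ell\Delta$. Suppose each evaluation is conditionally unbiased, with variance at most $\sigma^2$. Then Algorithm 2 with $h=\sqrt d\,\alpha$ returns a balanced $\epsilon$-FNE with probability at least $9/10$, using $O(Q(d))$ evaluations.*

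## 6 Lower Bounds

We now allow any randomized algorithm that queries points adaptively and outputs any point. Each query returns $f(x,y)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma\ge0$.

**Theorem 5.** *There are absolute constants $c,C$ with the following property. Let $\kappa\ge C$ and $\ell\Delta/\epsilon^2\ge C$, and write $Q=Q(m)$.*

*(i) Suppose $n\ge C(\ell\Delta/\epsilon^2)\log Q$ and $m\ge C\kappa\log Q$. For every algorithm making at most $cQ$ queries, there is an $f$ satisfying Assumptions 2–4 on which the output is a balanced $\epsilon$-FNE with probability at most $1/10$. The same holds for the criterion $\|\nabla\Phi(x)\|\le\epsilon$.*

*(ii) Let $\mathcal L=(\log Q)^C$, and suppose $\ell\Delta/\epsilon^2\ge\mathcal L$, $n\ge\mathcal L\,\ell\Delta/\epsilon^2$ and $m\ge\mathcal L\kappa$. For every algorithm making at most $Q/\mathcal L$ queries, there is such an $f$ on which the output is an $\epsilon$-FNE with probability at most $1/10$.*

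With the other parameters fixed, the dimension conditions in (i) hold for all large $n=m$. Whenever they hold and $n=O(m)$, Corollary 4 and Theorem 5 show that the complexity of finding a balanced $\epsilon$-FNE is

$$\Theta\left(\frac{d\kappa\ell\Delta}{\epsilon^2}+\frac{d^2\kappa^3\ell^3\Delta\sigma^2}{\epsilon^6}\right).$$

The hard instance has about $\ell\Delta/\epsilon^2$ stages. In each stage the max-player must find about $\kappa$ hidden vectors, called keys, one after another. All keys share one block of at least $m/2$ coordinates, so each costs $\Omega(m)$ exact queries. A key affects $f$ only at scale $\epsilon^2/(\kappa\ell)$, which accounts for the noise term. For (ii), an extra component keeps the gradient large while the keys are being sought.

## 7 Conclusion

For nonconvex-PL games, two comparisons per iteration achieve the best possible joint dependence on accuracy, conditioning, dimension and noise. Our lower bounds require high dimension, and they match the upper bound when $n=O(m)$. We leave open the complexity in fixed dimension, the case $n\gg m$, and the polylogarithmic gap for ordinary FNEs.

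# Appendices

Auxiliary notation is local to each appendix. We use three standard facts. For $u\sim\mathcal N(0,I/k)$ in any dimension and locally Lipschitz $g$, the Poincaré and logarithmic Sobolev inequalities (Gross, 1975) state that

$$\operatorname{Var}g\le\frac1k\,\mathbb E\|\nabla g\|^2,\qquad \mathbb E\Big[g\log\frac g{\mathbb Eg}\Big]\le\frac1{2k}\,\mathbb E\frac{\|\nabla g\|^2}{g}\quad(g>0).$$

For $e$ uniform on the unit sphere of $\mathbb R^M$, a unit vector $v$ and $t\ge0$, we have $\mathbb P(\langle e,v\rangle\ge t)\le \exp(-Mt^2/2)$.

## A Proofs of Section 4

### Proof of Lemma 1

Let $\tau=\epsilon_f\alpha h$, $D=\langle\nabla\varphi(w),u\rangle$ and $R(u)=\varphi(w+hu)-\varphi(w-hu)-2hD$. The function $R$ is odd, so it has mean zero. Also $\|\nabla R(u)\|\le2Lh^2\|u\|$ and $\mathbb E\|u\|^2\le1$. The Poincaré inequality therefore gives $\mathbb E|R|\le2Lh^2/\sqrt d$.

Let the poll return $su$, with $s=\pm1$. If both medians are accurate, then $s(2hD+R)\le2\tau$, and so

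$$sD=-|D|+2(sD)_+\le-|D|+(|R|+2\tau)/h .$$

Otherwise $sD\le|D|$. Since the first case has probability at least $9/10$ given $u$,

$$\mathbb E[sD]\le-\tfrac45\mathbb E|D|+2Lh/\sqrt d+2\epsilon_f\alpha .$$

Finally, $\mathbb E|D|=\sqrt{2/(\pi d)}\,\|\nabla\varphi(w)\|$ and $\frac45\sqrt{2/\pi}>\frac12$. ∎

## B Proofs of Section 5

### B.1 Proof of Lemma 2

The function $K(\cdot,y,z)$ is $\ell$-strongly convex with $3\ell$-Lipschitz gradient. Its supremum over $y$, namely $\Phi+\ell\|\cdot-z\|^2$, is also $\ell$-strongly convex. Denote their minimizers by $x^*=x^*(y,z)$ and $\hat x=\hat x(z)$. By strong convexity both are $C$-Lipschitz maps, and the envelope theorem gives

$$\nabla_y\Psi=\nabla_yf(x^*,y),\qquad\nabla_z\Psi=2\ell(z-x^*),\qquad\nabla P=2\ell(z-\hat x).$$

Hence $\nabla\mathcal V$ is $C\ell$-Lipschitz.

We have $\mathcal V=(K-\Psi)+(P-\Psi)+(P-\Phi^*)\ge0$. At the origin, $K-\Psi\le\|\nabla_xf\|^2/(2\ell)$ and $P\le\Phi(0)$. Thus $\mathcal V_0=2(K-\Psi)-f+2P-\Phi^*\le\Delta$.

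Write $(G_x,G_y,G_z)=\nabla K$. Strong convexity gives $\ell\|x-x^*\|\le\|G_x\|$, so $\|\nabla_y\Psi-G_y\|\le\|G_x\|$. It also gives

$$\tfrac\ell2\|x^*-\hat x\|^2\le\Phi(x^*)+\ell\|x^*-z\|^2-P,\qquad \tfrac\ell2\|x^*-\hat x\|^2\le K(\hat x,y,z)-\Psi\le P-\Psi .$$

Adding these and using the PL condition yields

$$\ell\|x^*-\hat x\|^2\le\Phi(x^*)-f(x^*,y)\le\|\nabla_y\Psi\|^2/(2\mu).$$

Since $\nabla_y\mathcal V=G_y-2\nabla_y\Psi$ and $\nabla_z\mathcal V=G_z+4\ell(x^*-\hat x)$, we obtain

$$\nabla_x\mathcal V=G_x,\qquad\|\nabla_y\mathcal V+G_y\|\le2\|G_x\|,\qquad\|\nabla_z\mathcal V-G_z\|\le3\sqrt\kappa\,(\|G_x\|+\|G_y\|).$$

Now apply Lemma 1 to both polls, and use $\mathbb E|\langle v,u\rangle|\le\|v\|/\sqrt d$ with $v=\nabla_y\mathcal V+G_y$. Note that $z$ moves in the direction $-G_z$. Up to an additive $C(\ell+\epsilon_f)\alpha^2$, the expected first-order changes of $\mathcal V$ in the three updates are at most $\alpha/\sqrt d$ times

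$$-\frac{\|G_x\|}2,\qquad-\frac{\|G_y\|}{16}+\frac{\|G_x\|}4,\qquad-\frac{\|G_z\|}{96\sqrt\kappa}+\frac{\|G_x\|+\|G_y\|}{32}.$$

These three quantities sum to at most $-r/96$. The expected squared length of the joint step is at most $2\alpha^2$, so the second-order term is at most $C\ell\alpha^2$. ∎

### B.2 Proof of Theorem 3

Let $\bar r=\epsilon/\sqrt\kappa$. Since $\nabla_xf=G_x+G_z$ and $\nabla_yf=G_y$, any iterate with $r_t\le\bar r$ is a balanced $\epsilon$-FNE. For small $c$, Lemma 2 gives

$$\mathbb E[\mathcal V_{t+1}\mid\mathcal F_t]\le\mathcal V_t-\frac{\alpha}{96\sqrt d}\Big(r_t-\frac{\bar r}{20}\Big).\tag{3}$$

All terms are integrable, because the step lengths have Gaussian tails.

Multiply (3) by $1_{\{t<T_\epsilon\}}$, take expectations and sum over $t<T$. Since $\mathcal V\ge0$, this gives $\mathbb E\min\{T_\epsilon,T\}\le192\sqrt d\,\Delta/(\alpha\bar r)\le\bar T$. Letting $T\to\infty$ proves the first claim.

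Summing (3) without stopping gives

$$\frac1{\bar T}\sum_{t<\bar T}\mathbb Er_t\le\frac{96\sqrt d\,\Delta}{\alpha\bar T}+\frac{\bar r}{20}\le\frac{\bar r}{10}.$$

Markov's inequality proves the second claim. ∎

### B.3 Proof of Corollary 4

Take $\epsilon_f=\ell$. The tolerance is then $\tau=\ell\sqrt d\,\alpha^2=c\epsilon^2/(\ell\kappa\sqrt d)$. By Chebyshev's inequality, averages of $1+\lceil4\sigma^2/\tau^2\rceil$ evaluations satisfy Assumption 1 with $p_f=3/4$. Multiplying by $O(\bar T)$ gives (2). ∎

## C Proofs of Section 6

### C.1 Gates

Call a function *regular* if its values, its gradient and the Lipschitz constant of its gradient are bounded by absolute constants. Suppose some regular functions have common bounds and vanish, together with their gradients, outside pairwise disjoint sets. Then their sum is regular, because at most two summands matter at any pair of points.

Fix a nondecreasing $C^\infty$ function $S$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Write $S_{a,b}(t)=S(\frac{t-a}{b-a})$. Fix a nondecreasing $C^\infty$ function $\beta$ with $\beta(t)=4t$ on $[0,1/8]$ and $\beta=1$ on $[1/4,\infty)$. In any dimension, and for a unit vector $a$, set

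$$\rho(v)=\big(1-S_{25,36}(\|v\|^2)\big)v,\qquad\pi(v)=(\|v\|-4)_+^2,\qquad g_a(v)=\|\rho(v)-a\|^2/49 .$$

Then $\rho(v)=v$ for $\|v\|\le5$, and $\|\rho\|\le6$. The function $g_a$ is regular with values in $[0,1]$. The function $\pi$ is convex, has $2$-Lipschitz gradient, and satisfies $\|\nabla\pi\|^2=4\pi$.

Given unit vectors $a_1,\dots,a_J\in\mathbb R^M$, called *centres*, define for $v=(v^1,\dots,v^J)$

$$B_j=\beta(\|v^j-a_j\|^2),\qquad\Sigma_j=\sum_{i\le j}B_i,\qquad\theta_j=\big(1-S_{1/8,1/4}(\Sigma_{j-1})\big)S_{1/4,1/2}(B_j).$$

The *gate* $\theta_j$ detects that $j$ is the first block away from its centre.

**Lemma 6.**

*(a) The gradient of $\Sigma_J$ is $C$-Lipschitz. Each $\theta_j$ is regular, with zero gradient wherever it vanishes. If $B_j>1/4$, then $\theta_i=0$ for all $i>j$. In particular, at most one gate is nonzero at any point.*

*(b) Let $\|\nabla E\|\le1/2$ and $0<\lambda\le1$. Suppose the gradient of $\lambda(\Sigma_J+E)+\sum_j\pi(v^j)$ has norm below $\lambda/2$ at $v$. Then $\|v^j\|<5$ for all $j$. Moreover, either $\Sigma_J<1/16$, or there is a $j$ with $B_j>1/2$ and $\theta_j=1$ near $v$.*

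*(c) Suppose $\|v^j\|<5$ and $B_j>1/2$. In the unit direction of $v^j-a_j$, the derivatives of $B_j$ and $\pi$ are nonnegative, and the derivative of $g_{a_j}$ is at least $c$.*

*Proof.* If $B_j\le1/2$, then $\|\nabla B_j\|^2=16B_j$.

(a) The Hessian of $\Sigma_j$ is block diagonal with bounded blocks. Wherever $\Sigma_{j-1}\le1/4$, we have $\|\nabla\Sigma_{j-1}\|^2\le4$. This proves regularity. The other claims follow from the definition.

(b) A block with $\|v^j\|\ge5$ has $\nabla B_j=0$, so the gradient in that block has norm at least $2-1/2$. Next, $\nabla\Sigma_J$ and the gradient of the penalty are supported on different blocks, and hence $\|\nabla\Sigma_J\|<1$. So the values $B_j$ that are at most $1/2$ sum to less than $1/16$. If any $B_j$ exceeds $1/2$, take the first such $j$.

(c) The function $\beta$ is nondecreasing, and $a_j$ minimizes the convex function $\pi$. The derivative of $g_{a_j}$ is $2\|v^j-a_j\|/49$, and $\|v^j-a_j\|^2>1/8$. ∎

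### C.2 A PL chain with a shared key block

Below, $\delta\in(0,1/25]$ is a small absolute constant, and all regularity bounds are uniform in $\delta$. Take centres $b_1,\dots,b_N\in\mathbb R^M$ and *keys* $u_1,\dots,u_N\in\mathbb R^k$ with $\|u_j\|\in[1/2,2]$. For $w\in\mathbb R^k$, put $\tau_j=\langle u_j,\rho(w)\rangle\in[-12,12]$, and define

$$F(v,w)=\Sigma_N+\delta\sum_{j=1}^N\theta_j\Big[13-\tau_j-S_{1/2,1}(\tau_j)\big(1-g_{b_j}(v^j)\big)\Big],\qquad \Pi_1(v,w)=\pi(w)+\sum_j\pi(v^j).\tag{4}$$

Each bracket is regular and lies in $[0,25]$. We require $\delta$ to be small enough that $\|\nabla(F-\Sigma_N)\|\le1/2$. Set

$$W(y')=F(\sqrt Ny')/N,\qquad\Pi(y')=\Pi_1(\sqrt Ny')/N .$$

**Lemma 7.** *The function $W$ is regular, with $0\le W\le2$ and $\|\nabla W\|^2\le CW$. The functions $W$ and $\Pi$ have a common zero, and $\|\nabla\Pi\|^2=4\Pi$. For every $\lambda\in[0,1]$,*

$$\|\lambda\nabla W+\nabla\Pi\|\ge c\lambda\sqrt{W/N}.$$

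*Proof.* We have $0\le F\le N+1$, and $\nabla F$ is $C$-Lipschitz. A nonnegative function with $C$-Lipschitz gradient satisfies $\|\nabla F\|^2\le2CF$. Both $F$ and $\Pi_1$ vanish at $(b_1,\dots,b_N,0)$. These facts give all claims except the last.

Since $F\le2N$, it remains to show that $\|\lambda\nabla F+\nabla\Pi_1\|\ge c\lambda\min\{1,\sqrt F\}$. We may assume that the left side is below $\lambda/2$. Then $\|w\|<5$, and Lemma 6(b) applies.

If $\Sigma_N<1/16$, then $F=\Sigma_N$ locally, and the gradient in $v$ has norm $4\lambda\sqrt F$. Otherwise some $j$ has $B_j>1/2$ and $\theta_j=1$ locally. There are two cases.

- If $\tau_j\ge1$, Lemma 6(c) gives a directional derivative of at least $c\delta\lambda$ in the block $v^j$.
- If $\tau_j<1$, let $w^*=2u_j/\|u_j\|^2$. Then $\pi(w^*)=0$, $\|w-w^*\|\le9$ and $\langle u_j,w-w^*\rangle\le-1$. The derivative of the bracket with respect to $\tau_j$ is at most $-1$. So along $w-w^*$ the bracket has derivative at least $1$, while $\pi$ has nonnegative derivative. The gradient therefore has norm at least $\delta\lambda/9$. ∎

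### C.3 The hard instance

Let $\Pi_0(\xi)=\sum_\nu(|\xi_\nu|-3)_+^2$. The following lemma is needed only for Theorem 5(ii), and is proved in Appendix D.

**Lemma 8.** *There is an absolute constant $C_1$ such that, for every integer $M\ge C_1$, there are $D\le M^{C_1}$ and a random smooth $H:\mathbb R^D\times\mathbb R^D\to[0,1]$ with $\|\nabla H\|,\|\nabla^2H\|\le1$ and the following property. Any randomized algorithm using at most $e^{M/C_1}$ exact values of $H$ outputs a point satisfying*

$$\big\|\nabla\big(\Pi_0(\xi)-\Pi_0(\zeta)-\delta H(\xi,\zeta)\big)\big\|\le M^{-C_1}\tag{5}$$

*with probability at most $1/100$.*

For Theorem 5(i), take $D=0$ and $H=0$.

Let $x=(x^1,\dots,x^T,\xi)$ and $y=(y',\zeta)$. From now on, $\Sigma_T$ and $\theta_t$ refer to the blocks $x^t\in\mathbb R^M$, with centres $a_t$. Each stage $t$ has a function $W_t(y')$ as in Lemma 7, with its own centres $b_{t,j}$ and keys $u_{t,j}$. Define

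$$o_t=2-2S_{0,1/2}(\theta_t),\qquad\vartheta_t=S_{1/2,1}(\theta_t),\qquad R_t=\big(\sqrt{W_t}-o_t\big)_+^2,$$

$$L_t=R_t+\vartheta_t\big[S_{1/4,1/2}(W_t)\,g_{a_t}(x^t)+S_{1/8,1/4}(W_t)\,H(\xi,\zeta)\big],$$

$$f_0=\Sigma_T+\sum_t\pi(x^t)+\Pi_0(\xi)+\delta\sum_t\big(\vartheta_tg_{a_t}(x^t)-L_t\big)-\Pi(y')-\Pi_0(\zeta).\tag{6}$$

The offset $o_t$ switches a stage off without weakening its PL constant.

**Lemma 9.** *For small enough $\delta$, there are absolute constants $\ell_0\ge1$ and $c_1\in(0,1/2)$ such that the following hold.*

*(a) The function $f_0$ satisfies Assumptions 2–4 with $(\ell,\mu,\Delta)=(\ell_0,c/N,CT)$.*

*(b) Suppose $\|x^T-a_T\|\ge1/2$ and $\|\nabla_xf_0\|\le c_1$. Then $\|\nabla_yf_0\|>c_1/\sqrt N$, and $\nabla_{(\xi,\zeta)}f_0$ equals the gradient in (5).*

*Proof. Smoothness.* Where $W_t>0$, Lemma 7 gives $\|\nabla\sqrt{W_t}\|\le C$ and $\|\nabla^2\sqrt{W_t}\|\le C/\sqrt{W_t}$. Put $e=\sqrt{W_t}-o_t$. On the open set $\{e>0\}$, the Hessian $\nabla^2R_t=2\nabla e\nabla e^\top+2e\nabla^2e$ is bounded, because $e\le\sqrt{W_t}\le\sqrt2$. Since $e$ is Lipschitz, $\nabla R_t$ exists everywhere, is continuous, and vanishes off this set. Thus $R_t$ is regular.

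The function $\vartheta_tg_{a_t}-L_t$ vanishes near every point where $\theta_t=0$. So the sum multiplied by $\delta$ in (6) is regular, and $\nabla f_0$ is $C$-Lipschitz. Also, for $W_t>0$,

$$\sqrt{R_t/W_t}\le\partial L_t/\partial W_t\le C .$$

We now fix $\delta$ so that the $\delta$-term in (6) has gradient of norm at most $1/2$, and so that $\delta\,\partial L_t/\partial W_t\le1$.

*PL condition.* Fix $x$. Let $t$ be the index of its nonzero gate, or any index if there is none. We have $L_t\ge0$, and $L_t$, $\Pi$ and $\Pi_0(\zeta)$ have a common zero in $y$. Hence

$$\Phi_0:=\max_yf_0=\Sigma_T+\sum_s\pi(x^s)+\Pi_0(\xi)+\delta\sum_s\vartheta_sg_{a_s}(x^s),\qquad\Phi_0-f_0=\delta L_t+\Pi+\Pi_0(\zeta).$$

Put $G=\|\nabla_yf_0\|$ and $\lambda=\delta\,\partial L_t/\partial W_t$, with $\lambda=0$ if $W_t=0$. Since $\nabla_{y'}f_0=-\lambda\nabla W_t-\nabla\Pi$, Lemma 7 gives

$$\delta\sqrt{R_t}\le\lambda\sqrt{W_t}\le C\sqrt N\,G,\qquad\|\nabla\Pi\|\le G+C\lambda\sqrt{W_t}\le C\sqrt N\,G.\tag{7}$$

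The second term of $L_t$ and its gradient in $\zeta$ vanish unless $o_t=0$ and $R_t=W_t>1/8$. Therefore $L_t\le17R_t$ and $\|\nabla\Pi_0(\zeta)\|\le G+3\sqrt{R_t}$. Each penalty equals one quarter of its squared gradient norm. Together with (7), this gives $\Phi_0-f_0\le CNG^2$.

*Initial gap.* We have $\Phi_0\ge0$ and $\Phi_0(0)\le T+1$. At the origin, $\Phi_0-f_0\le4$ and $\|\nabla_xf_0\|\le1/2$.

*Part (b).* Here $\Sigma_T\ge1$. Lemma 6(b) with $\lambda=1$ gives a $t$ with $\|x^t\|<5$, $B_t>1/2$ and $\theta_t=1$ near $x$. Locally, $f_0$ depends on $x^t$ only through

$$B_t+\pi(x^t)+\delta\big(1-S_{1/4,1/2}(W_t)\big)g_{a_t}(x^t).$$

For small $c_1$, Lemma 6(c) forces $W_t>1/4$. Then $R_t>1/4$, and (7) gives the lower bound on $G$. The coefficient of $H$ in $L_t$ equals one, which gives the last claim. ∎

### C.4 The cost of one key

**Lemma 10.** *Let $k\ge C$ and $u\sim\mathcal N(0,I_k/k)$. An algorithm adaptively chooses vectors $w_i$ with $\|w_i\|\le6$ and $L$-Lipschitz functions $\phi_i:\mathbb R\to\mathbb R$. It observes $\phi_i(\langle u,w_i\rangle)+\sigma_0Z_i$, where the $Z_i$ are independent standard Gaussians. If*

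$$q\le c\max\{k,\ k^2\sigma_0^2/L^2\}\quad\text{and}\quad\log q\le k/576,$$

*then the event $\mathcal A=\{\langle u,w_i\rangle>1/2\text{ for some }i\le q\}$ has probability at most $1/2$.*

*Proof.* Condition on the internal randomness of the algorithm.

Suppose first that $q\le ck$. Condition also on the noise, and reveal each $\langle u,w_i\rangle$ exactly. Orthonormalize the $w_i$ as they arrive. The coordinate of $u$ along each new direction is conditionally $\mathcal N(0,1/k)$. So the projection of $u$ onto the final span has expected squared norm at most $q/k$. On $\mathcal A$ its norm exceeds $1/12$, whence $\mathbb P(\mathcal A)\le144q/k\le1/2$.

Suppose next that $q\le ck^2\sigma_0^2/L^2$. We bound mutual information by Fisher information, as in Aras et al. (2019). Let $p(Y\mid u)$ be the density of the observations. Almost surely,

$$\nabla_u\log p(Y\mid u)=\sigma_0^{-1}\sum_iZ_i\,\phi_i'(\langle u,w_i\rangle)\,w_i .$$

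This is a sum of martingale differences, so its second moment is at most $36qL^2/\sigma_0^2$. Apply the logarithmic Sobolev inequality to $u\mapsto p(Y\mid u)$ and integrate over $Y$. This gives

$$I(u;Y)\le\frac{18qL^2}{k\sigma_0^2}\le18ck .$$

Under the product of the laws of $u$ and $Y$, the event $\mathcal A$ has probability at most $qe^{-k/288}\le e^{-k/576}$. The data-processing inequality then gives $\mathbb P(\mathcal A)\,k/576\le I(u;Y)+\log2$, and the claim follows. ∎

### C.5 Proof of Theorem 5

**Parameters.** Let $M=\lceil C_2\log Q\rceil$, with $C_2$ a large absolute constant. Set $\gamma=c_1$ for (i), and $\gamma=\min\{c_1,M^{-C_1}/2\}$ for (ii). With $c$ small, take

$$N=2\lfloor c\kappa\rfloor,\qquad T=\lfloor c\gamma^2\ell\Delta/\epsilon^2\rfloor,\qquad k=m-NM-D .$$

The hypotheses ensure that $T\ge1$, $80\le N\le\kappa$, $k\ge\max\{m/2,M\}$ and $n\ge TM+D$. Any remaining coordinates of $x$ are unused. Define

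$$f(x,y)=\frac{\ell s^2}{\ell_0}f_0(x/s,y/s),\qquad s=\frac{\ell_0\epsilon}{\gamma\ell}.$$

By Lemma 9(a), $f$ satisfies Assumptions 2–4. Its gradient is $\epsilon/\gamma$ times the gradient of $f_0$ at the corresponding point. A query to $f$ is equivalent to a query to $f_0$ with noise level $\sigma_0=\sigma\gamma^2\ell/(\ell_0\epsilon^2)$. Put

$$J=TN/2,\qquad q=\lfloor c\max\{k,k^2N^2\sigma_0^2\}\rfloor .$$

Then $c'\gamma^6Q\le Jq/4\le Q$ for an absolute constant $c'>0$. Counting the output as a final query, it suffices to treat algorithms that make at most $Jq/4$ queries to $f_0$.

Draw all centres uniformly from the unit sphere, all keys from $\mathcal N(0,I_k/k)$, and $H$ as in Section C.3, independently. Call the draw *valid* if all keys have norm in $[1/2,2]$. This has probability at least $1-2TNe^{-ck}\ge0.99$.

**A simulated oracle.** The simulation passes through $J$ phases $(t,j)$, with $t\le T$ and $j\le N/2$, in lexicographic order. In phase $(t,j)$, the *revealed data* are $H$, all centres and keys of the stages before $t$, and the pairs $(b_{t,i},u_{t,i})$ with $i<j$.

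Write $\sqrt Ny'=(v,w)$. Call a query in phase $(t,j)$ *ordinary* if

$$\|x^{t'}-a_{t'}\|\ge\tfrac12\ \text{ for all }t'\ge t,\qquad\|v^i-b_{t,i}\|\ge\tfrac12\ \text{ for all }i\ge j .$$

At an ordinary query, the terms $B$ of all these blocks equal one. Hence the primal gates after $t$ vanish, and so do the gates after $j$ in $W_t$. Moreover $W_t\ge(N-j+1)/N>1/2$, so the two terms containing $g_{a_t}$ in (6) cancel.

Thus (4) and (6) reduce to a formula that involves only the query, the revealed data, the number $\tau=\langle u_{t,j},\rho(w)\rangle$ and, if $\tau>1/2$, the centre $b_{t,j}$. The simulation answers every query with this formula plus noise. It clips inner products with keys to $[-12,12]$, so it is also defined for invalid draws. The phase ends at the first query with $\tau>1/2$.

For a valid draw, the real and simulated runs agree as long as all queries are ordinary and the last phase has not ended.

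**Queries are ordinary.** In the simulation, unrevealed centres are independent of the history. A fixed point lies within distance $1/2$ of a random centre with probability at most $e^{-M/8}$. So the probability that some query is not ordinary is at most $Q(T+N)e^{-M/8}\le1/100$.

**Phases are long.** At the start of a phase, its key is independent of the past. Until the phase ends, each answer is a known function of $\min\{\tau,1/2\}$, plus noise. This function is $(C/N)$-Lipschitz, since $|\partial W_t/\partial\tau|\le C/N$ and $|\partial f_0/\partial W_t|\le1$.

Extend the algorithm arbitrarily beyond its budget. By Lemma 10, each phase lasts more than $q$ queries with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, all $J$ phases end within $Jq/4$ queries with probability at most $e^{-J/8}\le1/100$.

**The output.** Outside these two events, on a valid draw, the output satisfies $\|x^T-a_T\|\ge1/2$.

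For (i), a balanced $\epsilon$-FNE would have $\|\nabla_xf_0\|\le c_1$ and $\|\nabla_yf_0\|\le c_1/\sqrt\kappa\le c_1/\sqrt N$. Lemma 9(b) excludes this for every $y$. It therefore also excludes $\|\nabla\Phi\|\le\epsilon$, since $\nabla f=(\nabla\Phi,0)$ at a maximizing $y$.

For (ii), an $\epsilon$-FNE would satisfy (5), again by Lemma 9(b). Given the centres and valid keys, the real run can be carried out with at most $Q\le e^{M/C_1}$ values of $H$. By Lemma 8, it finds such a point with probability at most $1/100$.

In both cases, the probability of a valid draw and a correct output is at most $3/100$. Hence some valid instance has success probability at most $1/10$. ∎

## D Proof of Lemma 8

### D.1 A vector field with hidden zeros

**Lemma 11.** *There is an absolute constant $c_2\in(0,1)$ such that, for $M\ge C$, there is a random smooth map $V:\mathbb R^M\to\mathbb R^M$ with the following properties. It satisfies $\|V(z)-z\|\le1$, and its first two derivatives are bounded by $M^C$. Any randomized algorithm making at most $e^{cM}$ queries to $V$ queries a point with $\|V\|<c_2$ with probability at most $1/100$.*

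*Proof. The path.* Let $L=\lceil \exp(M/10^5)\rceil$ and $e_0=0$. Let $e_1,\dots,e_L$ be independent uniform unit vectors. With probability $1-o(1)$ as $M\to\infty$, we have $|\langle e_i,e_j\rangle|\le1/100$ for all $i\ne j$. If this fails, set $V(z)=z$.

Otherwise, let $p:[0,L]\to\mathbb R^M$ be the piecewise linear path with $p(j)=e_j$, extended as a constant beyond each end. It is $2$-Lipschitz. For $s,s'\in[0,L]$,

$$\|p(s)-p(s')\|\ge\tfrac15\min\{1,|s-s'|\},\qquad\|p(s)-\chi p(s-2)\|\ge\tfrac15\quad(s\ge2,\ 0\le\chi\le1).\tag{8}$$

To see this, note that each difference involves at most four of $e_1,\dots,e_L$, whose Gram matrix is at least $0.97I$. The coefficients of $e_j,\dots,e_L$ in $p(s)$ sum to $\min\{1,(s-j+1)_+\}$. One of these sums changes by at least $\frac12\min\{1,|s-s'|\}$ between $s$ and $s'$, which gives the first bound. In the second bound, the two points involve disjoint sets of vertices, and the coefficient vector of $p(s)$ has norm at least $1/\sqrt2$.

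*The field.* Let $r_0=10^{-3}$, and let $r(z)$ be the distance from $z$ to the path. When $r(z)<3r_0$, let $s(z)$ be the mean of $s\in[0,L]$ under the weight $(4r_0-\|z-p(s)\|)_+$. The total weight is at least $c$, and by (8) its support has diameter at most $40r_0$. So $s(z)$ is locally $C$-Lipschitz, and $\|z-p(s(z))\|\le84r_0$. Define

$$G(z)=\big(1-S_{r_0,2r_0}(r(z))\big)\;p\big(s(z)+1-3S_{r_0/2,r_0}(r(z))\big),$$

with $G=0$ where $r\ge2r_0$. Then $G$ is $C$-Lipschitz and $\|G\|\le1$.

Suppose $\|z-G(z)\|<r_0/2$. If $G(z)$ were off the path, it would equal $\chi p(s(z)-2)$ with $s(z)>2$ and $0<\chi<1$. It would also lie within $85r_0$ of $p(s(z))$, contradicting (8). So $G(z)$ is on the path. Then $r(z)<r_0/2$ and $G(z)=p(s(z)+1)$, and (8) forces $s(z)>L-1$.

Convolve $G$ with a smooth product kernel supported in a cube of side $c/\sqrt M$. For small $c$, the kernel has radius at most $r_0$, and the result $\tilde G$ is within $r_0/4$ of $G$. The first two derivatives of $\tilde G$ are bounded by $M^C$. Set $V(z)=z-\tilde G(z)$ and $c_2=r_0/4$. Every point with $\|V\|<c_2$ then lies within $1/10$ of the last segment.

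*Hardness.* Say that $z$ *touches* $j$ if $\|z\|\le2$ and $\langle z,e_j\rangle\ge1/4$. A point within $1/10$ of a segment $[e_j,e_{j+1}]$ with $j\ge1$ touches $j$ or $j+1$. The value $V(z)$ depends only on the parametrized part of the path within $5r_0$ of $z$. So if $z$ touches no index $j\ge i$, then $V(z)$ is unchanged when the path is truncated at $e_i$.

Simulate the algorithm by answering its $i$th query with the field built from $e_0,\dots,e_i$. That query is independent of $e_i,\dots,e_L$, and touches each of these indices with probability at most $\exp(-M/128)$. A union bound shows that, with probability $1-o(1)$, the first $L-1$ queries agree with those of the real run and touch neither $L-1$ nor $L$. ∎

### D.2 From the field to a game

Following Bernasconi and Castiglioni (2026) and Bernasconi et al. (2026), we use many copies of the field with graded quadratic terms. A logarithmic encoding replaces their Boolean circuit.

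**Construction.** Choose $K_0=M^C$ such that, for all $\xi,\zeta\in[-4,4]^M$,

$$\max\big\{\|\xi-\zeta\|,\ \|V'(\xi)\|,\ 2+\|V(\xi)\|+\|V'(\xi)\|\,\|\xi-\zeta\|\big\}\le K_0 ,$$

where $V'$ is the Jacobian. Put $K=2\sqrt MK_0/c_2$ and $\Lambda=9K^2$. With $\psi=2S_{-1,1}-1$, define

$$\Gamma_q(z)=\big(1-S_{4,9}(z_q^2)\big)z_q-\psi\big(\sqrt M\,V_q(z)/c_2\big)\in[-4,4],\qquad q=1,\dots,M.$$

This map satisfies

$$|z_q-\Gamma_q(z)|<1\text{ for all }q\quad\Longrightarrow\quad\|V(z)\|<c_2.\tag{9}$$

Indeed, if $|z_q|\ge2$, then $V_q(z)$ has the sign of $z_q$ and modulus at least one, so $|z_q-\Gamma_q|\ge1$. If $|z_q|<2$, then $z_q-\Gamma_q$ equals the $\psi$-term, and the hypothesis gives $|V_q(z)|<c_2/\sqrt M$.

For $q\le M$ and integers $|i|\le I$, introduce variables $\xi_{qi},\zeta_{qi}\in\mathbb R^M$. Thus $D=M^2(2I+1)$, where $I=M^C$ is chosen below. Set

$$\lambda_{qi}=\xi_{qi}-\zeta_{qi},\qquad P_q=\tfrac12\sum_i\|\lambda_{qi}\|^2,\qquad z_q=\log_\Lambda(1+P_q)-4,\qquad s_q=\Lambda^{4+\Gamma_q(z)}\in[1,\Lambda^8],$$

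$$H_0=\sum_{q,i}\Big[\tfrac i2\|\lambda_{qi}\|^2+s_q\langle V(\xi_{qi}),\lambda_{qi}\rangle\Big],\qquad\omega_q=\sum_{q',i}\frac{\partial s_{q'}}{\partial P_q}\langle V(\xi_{q'i}),\lambda_{q'i}\rangle .$$

The derivatives $\partial s_{q'}/\partial P_q$ are bounded by a power of $M$ that does not depend on $I$.

Let $\chi$ be a smooth product cutoff that equals one on $[-4,4]^{2D}$ and zero outside $[-5,5]^{2D}$. Define

$$H=\tfrac12-(\eta/\delta)\chi H_0 .$$

Once $I$ is fixed, take $\eta=M^{-C}$ so small that $H$ has the bounds stated in Lemma 8, and that $\eta|i+\omega_q|\le1$ on $[-4,4]^{2D}$ for all $q,i$. Take $C_1$ large enough that $D\le M^{C_1}$ and $M^{-C_1}\le\eta c_2/2$.

We claim that, at any point satisfying (5), either some $\xi_{qi}$ or the point $z$ has $\|V\|<c_2$. To prove this, suppose that $\|V(\xi_{qi})\|\ge c_2$ for all $q,i$.

**One copy.** All coordinates lie in $(-4,4)$, since otherwise a penalty derivative has modulus at least $2$ and (5) fails. Fix $(q,i)$, drop these indices, and put $A=i+\omega_q$. By (5), each of the vectors

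$$\eta^{-1}\nabla\Pi_0(\xi)+A\lambda+sV(\xi)+sV'(\xi)^\top\lambda,\qquad\eta^{-1}\nabla\Pi_0(\zeta)+A\lambda+sV(\xi)\tag{10}$$

has norm at most $c_2/2$.

Every nonzero coordinate of $\nabla\Pi_0(\xi)$ has the same sign as the corresponding coordinate of $V(\xi)$. The first vector in (10) therefore gives $sc_2\le c_2/2+(|A|+sK_0)\|\lambda\|$.

For a bound in the other direction, suppose $|A\lambda_\nu|>K_0s$ for some coordinate $\nu$. By (10), the penalty derivatives at $\xi_\nu$ and $\zeta_\nu$ are nonzero and have the same sign. Their difference is then $2\lambda_\nu$. Subtracting the two vectors in (10) gives $2|\lambda_\nu|\le\eta K_0s$, which contradicts $\eta|A|\le1$. Hence $|A|\,\|\lambda\|\le\sqrt MK_0s$.

Combining the two bounds with $\|\lambda\|\le K_0$ and $s\ge1$, we obtain

$$\frac1K\,\frac{s_q}{|i+\omega_q|+s_q}\le\|\lambda_{qi}\|\le K\,\frac{s_q}{|i+\omega_q|+s_q}.\tag{11}$$

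**Summing over copies.** Whatever the value of $\omega_q$, the upper bound in (11) gives $\sum_i\|\lambda_{qi}\|\le CK\Lambda^8\log(I+1)$. Thus $|\omega_q|\le M^{C_3}\log(I+1)$, where $C_3$ does not depend on $I$. We choose $I=M^C$ so that $M^{C_3}\log(I+1)+\Lambda^8\le I$.

At least $s_q$ of the indices $|i|\le I$ then satisfy $|i+\omega_q|\le s_q$. So (11) yields

$$\frac{s_q}{8K^2}\le P_q\le K^2\sum_{j\ge0}\frac{s_q^2}{(j+s_q)^2}\le2K^2s_q .$$

It follows that $s_q/\Lambda<1+P_q<\Lambda s_q$, that is, $|z_q-\Gamma_q(z)|<1$ for every $q$. By (9), $\|V(z)\|<c_2$, which proves the claim.

**Reduction.** One value of $H$ can be computed from at most $D+1$ values of $V$. Given the output of an algorithm, we query $V$ at every $\xi_{qi}$ and at $z$. An algorithm using $e^{M/C_1}$ values of $H$ thus gives one using at most $(D+1)(e^{M/C_1}+1)$ values of $V$. For large $C_1$ this is within the budget of Lemma 11. By the claim, the output satisfies (5) with probability at most $1/100$. ∎
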